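# Greed Is Basis Pursuit: One Argument for Both Halves of the Exact Recovery Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract—** Tropp showed that Orthogonal Matching Pursuit (OMP) and Basis Pursuit (BP) both recover a sparsest representation whose atoms satisfy the Exact Recovery Condition. This note derives both statements from a single projection argument, by observing that a greedy selection solves an $\ell_1$ minimization problem with one constraint. No induced norm, null space property, or dual certificate is needed. The sparsest representation is unique when the condition holds for every sparsest representation of the signal, and an example shows that one such representation does not suffice.

The note also gives short proofs of Tropp's two companion theorems: the coherence tests for the condition, including the test for unions of orthonormal bases, and the approximation factor $\sqrt{1+6m}$ for $m$ steps of OMP when the cumulative coherence satisfies $\mu_1(m)\le 1/3$.

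**Index Terms—** Basis Pursuit, cumulative coherence, Exact Recovery Condition, Orthogonal Matching Pursuit, sparse approximation.

## I. Introduction

Two methods for finding sparse representations seem to have little in common. Orthogonal Matching Pursuit collects atoms one at a time and never reconsiders a choice. Basis Pursuit weighs all the atoms at once in a convex program. Yet Tropp [1] found, by two separate calculations, that one condition guarantees the success of both. This raises a question.

> Is there a single reason why the two methods succeed?

There is. Basis Pursuit seeks the cheapest way, in the $\ell_1$ norm, to synthesize the signal. A greedy step seeks the cheapest way to reach a prescribed correlation with the residual. Projection onto the span of the correct atoms preserves both goals, and under Tropp's condition it lowers the cost of any combination that uses a wrong atom. So neither method uses one.

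Here is the main theorem of [1]. Given a representation, let $\Phi$ be the matrix of its atoms and $\Phi^+$ the pseudo-inverse.

**Theorem A:** Suppose that a sparsest representation of a signal satisfies
$$\|\Phi^+\psi\|_1<1\quad\text{for every atom }\psi\text{ outside the representation.}\tag{ERC}$$
Then OMP and BP both return exactly its atoms and coefficients. If every sparsest representation of the signal satisfies (ERC), then there is only one.

The proof consists of Lemma 3.1, Theorems 3.2 and 3.3, and Corollary 3.7.

The uniqueness clause needs a comment. The statement in [1] refers to "the" optimal representation, and the supporting argument [1, Sec. III-E] assumes (ERC) for all sets of atoms of the given size. Our hypothesis is weaker than that one. If the clause is read as assuming (ERC) for just one sparsest representation, it is false (Example 3.8).

The other two headline results of [1] also have short proofs. They involve the coherence $\mu$ and the cumulative coherence $\mu_1$, defined in Section II-D.

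**Theorem B:** Every set of $m$ atoms is linearly independent and satisfies (ERC) if
$$\mu_1(m-1)+\mu_1(m)<1,$$
and in particular if $m<\frac12(\mu^{-1}+1)$. For a union of $J\ge2$ orthonormal bases, the same holds if
$$m<\Big[\sqrt2-1+\frac1{2(J-1)}\Big]\mu^{-1}.$$

This combines Theorem 3.4 and Corollary 3.6.

**Theorem C:** If $\mu_1(m)\le\frac13$, then for every signal $s$ the $m$-th OMP approximant $a_m$ and a best $m$-term approximant $a_{\rm opt}$ satisfy
$$\|s-a_m\|_2\le\sqrt{1+6m}\,\|s-a_{\rm opt}\|_2 .$$

This is a case of Corollary 4.2. All three theorems are Tropp's. The contribution here is the proofs, which invoke nothing beyond elementary linear algebra and elementary inequalities.

## II. Background

### A. Important Definitions

A *dictionary* is a finite family of unit vectors $\{\varphi_\omega:\omega\in\Omega\}$, called *atoms*, that spans $\mathbb C^d$. Let $D$ be the matrix with these columns, and let $\delta_\omega$ be the coordinate vector with $D\delta_\omega=\varphi_\omega$.

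Throughout, $\Lambda\subset\Omega$ is a set of $m\ge1$ indices. We write $\Phi$ for the matrix of its atoms, $V$ for their span, and $P=\Phi\Phi^+$ for the orthogonal projector onto $V$. Vectors indexed by $\Lambda$ are extended by zero to $\Omega$.

We say that $\Lambda$ *satisfies (ERC)* if its atoms are linearly independent and $\|\Phi^+\varphi_\omega\|_1<1$ for all $\omega\notin\Lambda$. Independence gives $\Phi^+\varphi_\lambda=\delta_\lambda$ for $\lambda\in\Lambda$.

### B. Sparse Approximation Problems

A *representation* of $s$ is a vector $c$ with $Dc=s$. The exact problem asks for one with the fewest nonzero entries. Its atoms are automatically independent, since a dependence would let us eliminate one of them. The approximate problem asks for a combination $a_{\rm opt}$ of at most $m$ atoms that is nearest to $s$ in the Euclidean norm.

### C. Algorithms

*1) Orthogonal Matching Pursuit:* Start from $r_0=s$. At step $k+1$, choose any atom that maximizes $|\langle\varphi_\omega,r_k\rangle|$. Let $a_{k+1}$ be the orthogonal projection of $s$ onto the span of the atoms chosen so far, and put $r_{k+1}=s-a_{k+1}$. If the residual vanishes, stop, and let all later approximants equal $s$.

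The residual norms do not increase. No atom is chosen twice, because a nonzero residual is orthogonal to the earlier choices but not to the whole dictionary. Our results hold however ties are broken.

*2) Basis Pursuit:* Minimize $\|c\|_1$ subject to $Dc=s$. A minimizer exists by compactness.

### D. Dictionary Analysis

The *cumulative coherence* is
$$\mu_1(m)=\max_{|\Gamma|\le m,\ \omega\notin\Gamma}\ \sum_{\gamma\in\Gamma}|\langle\varphi_\omega,\varphi_\gamma\rangle| ,$$
and the *coherence* is $\mu=\mu_1(1)$. The function $\mu_1$ is nondecreasing, with $\mu_1(0)=0$ and $\mu_1(m)\le m\mu$.

### E. Related Work

*1) Exact Recovery:* The shortest earlier proofs of Theorem A known to us treat the two algorithms separately.

For OMP, the textbook argument [2, Ch. 3] follows [1] and uses the duality between the induced $\ell_1$ and $\ell_\infty$ norms. One can instead expand the projection of a wrong atom in the correct atoms, as Li, Needell, and Wang do [3]. The corresponding picture of projected atoms inside a convex hull appears in [4].

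For BP, the proof in [1] needs an auxiliary lemma and two cases to obtain a strict inequality. The standard alternatives first prove a recovery criterion and then show that (ERC) implies it. The criterion is either the null space property [5], [2, Ch. 4] or Fuchs's dual certificate [6], [7]; see [8] for the second route. Robinson, Vidal, and You [9] connect the two algorithms by showing that a dual condition for BP is equivalent to a residual condition for OMP.

The proof below uses (ERC) once and passes through no such criterion. Its inequality is the one in Tropp's proof for BP, applied term by term so that the auxiliary lemma and the cases disappear. The link between greedy selection and linear optimization over the $\ell_1$ ball is familiar from Frank–Wolfe methods [10]. What we have not seen elsewhere is the use of this link to make both recovery statements instances of one lemma. The saving is in the theorem as a whole: for OMP alone, the expansion in [3] is comparably short.

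*2) Coherence Tests:* Tropp inverts the Gram matrix by a Neumann series, and he defers the proof for unions of bases to a technical report. We sum the normal equations instead. The summations are borrowed from Donoho and Elad [11] and Gribonval and Nielsen [5], who applied them to null vectors in the study of BP.

*3) General Signals:* Theorem C descends from work of Gilbert, Muthukrishnan, and Strauss [12], and Gribonval and Vandergheynst [13] extended its analysis to Matching Pursuit. The proof in [1] combines the Neumann series estimate with a singular value bound from Gershgorin's theorem. Ours needs neither. It joins two known devices: testing at the largest coefficient [14], [15], and bounding a squared norm by coefficients times correlations [16].

## III. Recovering Sparse Signals

### A. The Exact Recovery Condition

For a target set $K\subset\mathbb C^d$, consider the problem
$$\text{minimize }\|c\|_1\quad\text{subject to}\quad Dc\in K.\tag{1}$$

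**Lemma 3.1:** If $\Lambda$ satisfies (ERC) and $P(K)\subset K$, then every solution of (1) is supported in $\Lambda$.

*Proof:* If $c$ is feasible, then so is $c'=\Phi^+Dc$, because $Dc'=PDc$. If $c$ has a nonzero entry outside $\Lambda$, then
$$\|c'\|_1\le\sum_\omega|c_\omega|\,\|\Phi^+\varphi_\omega\|_1<\|c\|_1 .\qquad\blacksquare$$

**Theorem 3.2 (Exact Recovery for OMP):** If $\Lambda$ satisfies (ERC) and $s=\Phi b$, then OMP returns $b$ within $m$ steps.

*Proof:* Suppose that the current residual $r$ is a nonzero vector in $V$. Put
$$M=\max_\omega|\langle\varphi_\omega,r\rangle|>0,\qquad K=\{x:|\langle x,r\rangle|\ge M\}.$$
Then $P(K)\subset K$, since $\langle Px,r\rangle=\langle x,r\rangle$. Every feasible $c$ costs at least one, since $|\langle Dc,r\rangle|\le M\|c\|_1$. Hence a greedy choice $\omega$ gives a solution $\delta_\omega$ of (1), and the lemma puts $\omega$ in $\Lambda$.

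The next residual is therefore in $V$ as well. As no atom is repeated, OMP reaches a representation of $s$ supported in $\Lambda$ within $m$ steps. By independence, it is $b$. ∎

### B. Recovery via Basis Pursuit

**Theorem 3.3 (Exact Recovery for BP):** If $\Lambda$ satisfies (ERC) and $s=\Phi b$, then $b$ is the unique BP solution.

*Proof:* Take $K=\{s\}$. Every solution is supported in $\Lambda$, so it equals $b$ by independence. ∎

This proves both recovery claims of Theorem A.

### C. Cumulative Coherence Estimates

Let $\psi$ be an atom outside $\Lambda$ or the zero vector, and let $c$ be any solution of $\Phi c=P\psi$. To verify (ERC), it suffices to show that every such $c$ has $\|c\|_1<1$. Indeed, the case $\psi=0$ then shows that the kernel of $\Phi$ is bounded, hence trivial, and in the other cases $c=\Phi^+\psi$.

Taking the inner product of $\Phi c=P\psi$ with $\varphi_\lambda$ gives
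$$|c_\lambda|\le|\langle\psi,\varphi_\lambda\rangle|+\sum_{\nu\in\Lambda\setminus\{\lambda\}}|c_\nu|\,|\langle\varphi_\nu,\varphi_\lambda\rangle|,\qquad\lambda\in\Lambda.\tag{2}$$

**Theorem 3.4:** If $\mu_1(m-1)+\mu_1(m)<1$, then every set of $m$ indices satisfies (ERC). In particular, this holds if $(2m-1)\mu<1$.

*Proof:* Summing (2) over $\lambda$ yields $\|c\|_1\le\mu_1(m)+\mu_1(m-1)\|c\|_1$, so $\|c\|_1<1$. The last claim follows from $\mu_1(k)\le k\mu$. ∎

### D. Structured Dictionaries

For a union of bases, we sum (2) over one basis at a time. This proves [1, Thm. 3.7].

**Theorem 3.5:** Let the dictionary be a union of $J\ge2$ orthonormal bases. Suppose that $\Lambda$ takes $p_j$ atoms from the $j$-th basis, where $0\le p_1\le\dots\le p_J$. Then $\Lambda$ satisfies (ERC) if
$$\sum_{j=2}^J\frac{\mu p_j}{1+\mu p_j}<\frac1{2(1+\mu p_1)} .\tag{3}$$

*Proof:* Put $t_j=\mu p_j/(1+\mu p_j)$ and $T=\sum_jt_j$. Then (3) reads $T-t_1<1-T$, which also forces $T<1$.

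Let $x=\|c\|_1$, and let $x_j$ be the part of this sum that comes from the $j$-th basis. Suppose that $\psi$ belongs to the $i$-th basis, with $i$ arbitrary if $\psi=0$. Distinct atoms of one basis are orthogonal, so (2) gives
$$x_i\le\mu p_i(x-x_i),\qquad x_j\le\mu p_j(1+x-x_j)\quad(j\ne i).$$
That is, $x_i\le t_ix$ and $x_j\le t_j(1+x)$. Adding these, we obtain
$$(1-T)\,x\le T-t_i\le T-t_1<1-T.$$
Hence $x<1$. ∎

**Corollary 3.6:** In a union of $J\ge2$ orthonormal bases, every set of $m$ indices satisfies (ERC) if $\mu m<\sqrt2-1+\frac1{2(J-1)}$.

*Proof:* Put $n=J-1$, $z=\mu(m-p_1)$, and $u=1+\mu p_1-\frac1{2n}>0$. The hypothesis and the arithmetic–geometric mean inequality give $z<\sqrt2-u\le\frac1{2u}$. Since $t\mapsto t/(1+t)$ is concave and increasing,
$$\sum_{j=2}^J\frac{\mu p_j}{1+\mu p_j}\le\frac{nz}{n+z}<\frac1{2u+1/n}=\frac1{2(1+\mu p_1)} .$$
This is (3). ∎

### E. Uniqueness and Recovery

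The last clause of Theorem A follows by the reasoning of [1, Sec. III-E], with BP in place of OMP.

**Corollary 3.7:** A signal has at most one representation whose support satisfies (ERC). In particular, if all its sparsest representations satisfy (ERC), there is only one of them.

*Proof:* Each such representation is the unique BP solution. ∎

One cannot infer uniqueness from (ERC) for a single sparsest representation.

**Example 3.8:** In $\mathbb C^3$, take the four atoms $e_1$, $e_2$, and $\psi_\pm=\frac17(2,3,\pm6)$. The signal
$$s=2e_1+3e_2=\tfrac72\psi_++\tfrac72\psi_-$$
is parallel to no atom, so both representations are sparsest. The first satisfies (ERC), because $\|\Phi^+\psi_\pm\|_1=5/7$. Both algorithms return that one.

Such signals are exceptional.

**Proposition 3.9:** If $\Lambda$ satisfies (ERC), then every signal in $V$ outside a finite union of proper subspaces of $V$ has exactly one representation with at most $m$ terms.

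*Proof:* No atom $\psi$ outside $\Lambda$ lies in $V$, since otherwise $1=\|\Phi\Phi^+\psi\|_2\le\|\Phi^+\psi\|_1<1$. If the span of at most $m$ atoms contains $V$, then it equals $V$ by dimension, so these are precisely the atoms of $\Lambda$. Each of the finitely many other such spans meets $V$ in a proper subspace. Outside these subspaces, a representation with at most $m$ terms must have support $\Lambda$, and independence determines it. ∎

## IV. Recovering General Signals

This section is independent of Section III.

### A. OMP as an Approximation Algorithm

Suppose that $\mu_1(m-1)\le\alpha$ and $\mu_1(m)\le\beta$, where $\alpha+\beta<1$. Put
$$C=\frac{m(1-\alpha)}{(1-\alpha-\beta)^2}.$$

**Theorem 4.1 (General Recovery):** Under these assumptions, let $s$ be any signal and $\Lambda$ any set of $m$ indices. If $a_k\in V$ and OMP chooses an atom outside $\Lambda$ at step $k+1$, then
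$$\|s-a_k\|_2\le\sqrt{1+C}\,\|s-Ps\|_2 .$$

The choice $\alpha=\beta=\mu_1(m)<\frac12$ gives [1, Thm. 4.2] in contrapositive form, with the same constant.

**Corollary 4.2:** Under the same assumptions, every signal satisfies
$$\|s-a_m\|_2\le\sqrt{1+C}\,\|s-a_{\rm opt}\|_2 .$$

*Proof:* Choose $\Lambda$ to contain the atoms of $a_{\rm opt}$, so that $a_{\rm opt}=Ps$. If OMP stops early, its error is zero. If its first $m$ choices lie in $\Lambda$, then $a_m=Ps$. Otherwise, apply the theorem at the first choice outside $\Lambda$, and recall that later steps do not increase the error. ∎

Taking $\alpha=\beta=\frac13$ gives $C=6m$, which is Theorem C.

### B. Proof of the General Recovery Theorem

*Proof:* Split the residual as $r_k=e+v$, where
$$e=s-Ps\perp V,\qquad v=Ps-a_k=\sum_{\lambda\in\Lambda}c_\lambda\varphi_\lambda .$$
Let $h=\max_\lambda|c_\lambda|$ and $M=\max_\omega|\langle\varphi_\omega,r_k\rangle|$. Then
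$$(1-\alpha)h\le M\le\|e\|_2+\beta h.\tag{4}$$
The lower bound comes from correlating $r_k$ with an atom of $\Lambda$ whose coefficient has modulus $h$. The upper bound comes from correlating $r_k$ with the chosen atom, which attains $M$ and lies outside $\Lambda$. Solving (4) gives
$$h\le\frac{\|e\|_2}{1-\alpha-\beta},\qquad M\le\frac{(1-\alpha)\|e\|_2}{1-\alpha-\beta}.$$
Therefore
$$\|v\|_2^2=\langle v,r_k\rangle=\sum_{\lambda\in\Lambda}c_\lambda\langle\varphi_\lambda,r_k\rangle\le mhM\le C\|e\|_2^2 .$$
Since $\|r_k\|_2^2=\|e\|_2^2+\|v\|_2^2$, the theorem follows. ∎
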